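\documentclass{amsart}
\usepackage{amssymb,amsmath,enumerate}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\title[Habitat shape and optimal harvesting]{Optimality and non-optimality of the ball for harvesting in a logistic model with grazing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\begin{abstract}
A grazed population in a habitat $\Omega\subset\mathbb R^N$, $N\ge2$, harvested with effort $0\le h(x)\le H$, has steady states given by
\[
-\Delta u=\lambda\Big[u-\frac{u^2}{K}-c\frac{u^2}{1+u^2}-h(x)u\Big]\ \text{ in }\Omega,\qquad \frac{\partial u}{\partial\eta}+qu=0\ \text{ on }\partial\Omega .
\]
We ask whether the ball gives the largest optimal profit among habitats of equal volume. It does, for all linear and quadratic costs of effort, if $q^2\ge\lambda(4+H)$ and the volume is small enough to keep the stock in the range where the growth term increases. The proof uses a pointwise Talenti comparison for Robin problems whose source may change sign. The first condition is sharp up to absolute constants. Indeed, for small costs and $\lambda$ just above the principal eigenvalue, a convex non-spherical habitat beats the ball once $H$ exceeds an explicit threshold, which is below $8q^2/\lambda$ for large $q$. The second condition cannot be omitted: for suitable grazing rates and linear costs, a ball gives no profit while a spherical shell with an arbitrarily small fraction of its volume does.
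\end{abstract}
\maketitle
\noindent{\bf Keywords:} Optimal harvesting, Shape optimization, Robin boundary condition, Symmetrization, Grazing

\section{Introduction}\label{s1}
\noindent By a habitat we mean a bounded connected open set $\Omega\subset\mathbb R^N$, $N\ge2$, of class $C^2$, with outer normal $\eta$. The population density $u$ satisfies
\begin{equation}\label{main}
\left\{\begin{aligned}
-\Delta u&=\lambda[f(u)-h(x)u]&&\text{in }\Omega,\\
\frac{\partial u}{\partial\eta}+qu&=0&&\text{on }\partial\Omega,
\end{aligned}\right.
\qquad f(s)=s-\frac{s^2}{K}-c\frac{s^2}{1+s^2},
\end{equation}
where $\lambda,q,K>0$ and $c\ge0$. The last term of $f$ is the loss to grazers, and $q$ measures the hostility of the exterior. The harvesting effort $h$ belongs to $U(\Omega)=\{h\in L^\infty(\Omega):0\le h\le H\}$, where $H>0$. Grazing can produce several steady states, so we let $u_h$ be the maximal nonnegative solution of \eqref{main}. Given costs $B_1,B_2\ge0$, the payoff and the value of the habitat are
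\[
J_\Omega(h)=\int_\Omega hu_h\,dx-\int_\Omega(B_1+B_2h)h\,dx,\qquad V(\Omega)=\sup_{h\in U(\Omega)}J_\Omega(h).
\]

This control problem was posed by Mallick, Ardra and Sasi \cite{MAS}. For $H<1$, $c<2(1-H)$ and large $K$ and $\lambda$, they obtained an optimal control and an optimality system, with uniqueness for large $B_2$ when $N\in\{2,3\}$. The problem without grazing is studied in \cite{CGM,DL,MR,Neu}, and the symmetry of harvesting strategies for an energy criterion in \cite{KS}. In these works the habitat is given. Here we vary it, and ask: \emph{does the ball maximize $V$ among habitats of the same volume?} We have not found this question in the literature.

The ball is the natural candidate. It minimizes the principal Robin eigenvalue $\lambda_1(\Omega)$ \cite{Bos,Dan}, and the unharvested population persists exactly when $\lambda>\lambda_1(\Omega)$. It also maximizes the Robin torsional rigidity \cite{BG}. However, $V$ is not an energy, and Talenti's pointwise comparison \cite{Tal} does not extend to Robin problems in general. Alvino, Nitsch and Trombetti \cite{ANT} proved Lorentz norm comparisons for nonnegative sources, and the pointwise comparison for a constant source in the plane. They also showed that the latter fails for general sources. The higher dimensional case is the subject of the recent preprints \cite{T1,T2}. In \eqref{main} the source contains an arbitrary control and may change sign. Proposition \ref{comp} gives a pointwise comparison for such sources, under a condition that does not depend on the dimension.

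Let $D_R$ be the ball of radius $R$ centered at $0$, and let $\bar f(s)=\max_{[0,s]}f$. Let $W$ be the maximal nonnegative solution of $-\Delta W=\lambda\bar f(W)$ in $D_R$ with the boundary condition of \eqref{main}. We use the following hypothesis, which involves only the ball.

\smallskip
\noindent{\bf (M):} $f$ is nondecreasing on $[0,\max W]$.
\smallskip

\noindent This limits the size of the habitat. For $c=0$ it says that the unharvested stock in $D_R$ is at most $K/2$. For any $c$ and $K$ it holds for all $\lambda$ up to some value larger than $\lambda_1(D_R)$; see Remark \ref{remM}. Our first result is an isoperimetric inequality for the profit.

\begin{theorem}\label{T1}
Assume {\rm(M)} and
\begin{equation}\label{cond}
q^2\ge\lambda(4+H).
\end{equation}
Then $V(\Omega)\le V(D_R)$ for all $B_1,B_2\ge0$ and every habitat $\Omega$ with $|\Omega|=|D_R|$. If $V(D_R)>0$, equality holds only for balls. Moreover, $D_R$ has a radial optimal control.
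\end{theorem}

\noindent Next we show that a larger bound on the effort destroys this inequality, even among convex habitats. By scaling we may take the unit ball $D=D_1$. Write $\lambda_1=\lambda_1(D)$. Let $\zeta_k$ be the multiple of $r^{1-N/2}\mathsf J_{k+N/2-1}(\sqrt{\lambda_1}\,r)$ with $\zeta_k(1)=1$, where $\mathsf J_\nu$ is the Bessel function, and let $\Lambda_k=\zeta_k'(1)$. For $k\ge2$ set
\[
A=\lambda_1+q^2-(N-1)q,\qquad \theta_k=\frac{\Lambda_k-\Lambda_1}{\Lambda_k+q},\qquad H_k=\frac{(k-1)(k+N-1)+2A\theta_k}{\lambda_1\theta_k^2},
\]
and put $H^*=\inf_{k\ge2}H_k$. This number depends only on $N$ and $q$.

\begin{theorem}\label{T2}
Let $q,K>0$, $c\ge0$ and $H>H^*$. For every $\lambda>\lambda_1$ close enough to $\lambda_1$, hypothesis {\rm(M)} holds in $D$, and yet there is a smooth convex habitat $\Omega$ with $|\Omega|=|D|$ such that $V(\Omega)>V(D)$ for all sufficiently small $B_1,B_2\ge0$. Furthermore:
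\begin{enumerate}[(i)]
\item for fixed $N$, $\ \limsup_{q\to\infty}\lambda_1H^*/q^2\le371/48<8$;
\item if $q=\tau(N-1)$ with $0<\tau<1/2$ fixed, then $H^*\to0$ and $q^2/\lambda_1\to\tau/(1-\tau)$ as $N\to\infty$.
\end{enumerate}
\end{theorem}

\noindent Thus Theorem \ref{T1} becomes false if \eqref{cond} is replaced by $q^2\ge\lambda(C_1+C_2H)$ with $C_2\le1/8$. In high dimensions it also becomes false if $C_1<1$. Our last result shows that (M) cannot be omitted when grazing is present, however large $q$ is.

\begin{theorem}\label{T3}
Let $K>3\sqrt3$, $q^2\ge\lambda K/4$, $H>0$ and $B_2\ge0$. There are numbers $c_*>0$ and $0<s_1^*<\sqrt3<s_3^*$, depending only on $K$, with the following property. Let $B_1\in(s_1^*,s_3^*)$ and $\vartheta\in(0,1)$. For every $c<c_*$ close enough to $c_*$ there is $R>0$ such that $V(D_R)=0$, while every number in $[\vartheta|D_R|,\infty)$ is the volume of a spherical shell $\Omega$ with $V(\Omega)>0$.
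\end{theorem}

\noindent The ball is known to fail for some energy functionals with a prescribed source \cite{HMP,LY}, and shells beat it in the eigenvalue problem with a large negative Robin parameter \cite{FK}. The mechanisms here are different. In Theorem \ref{T2} the effort moves to the parts of the coast where fish are most likely to be lost anyway. In Theorem \ref{T3} the ball is too curved to hold the upper steady state. We do not decide whether the ball is optimal for large habitats with weak grazing.

Section \ref{s2} contains the comparison result, and Section \ref{s3} the proof of Theorem \ref{T1}. Theorems \ref{T2} and \ref{T3} are proved in Sections \ref{s4} and \ref{s5}.

\section{A pointwise comparison for the Robin problem}\label{s2}
\noindent Let $|\Omega|=|D_R|$ and $u\in C(\overline\Omega)$. We identify radial functions with their profiles. The radially nonincreasing rearrangement $u^*$ of $u$ is continuous on $[0,R]$, because $\Omega$ is connected. By Ryff's theorem \cite[Ch.~2, \S7]{BS} there is a measurable map $\rho:\Omega\to[0,R]$ with $|\{\rho<r\}|=|D_r|$ for $0<r\le R$ and $u=u^*\circ\rho$ a.e. For $g\in L^\infty(\Omega)$ define the radial function $\hat g$ by
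\[
\int_{D_r}\hat g\,dx=\int_{\{\rho<r\}}g\,dx,\qquad 0<r\le R.
\]
This is the pseudo-rearrangement of Alvino and Trombetti \cite{AT}. Since $\hat g\circ\rho$ is the conditional expectation of $g$ given $\rho$, the map $g\mapsto\hat g$ is linear, preserves order and fixes constants. For continuous $\Theta$ it satisfies
\begin{equation}\label{hat}
\widehat{g\,\Theta(u)}=\hat g\,\Theta(u^*),\qquad \int_{D_R}\hat g^{\,2}\,dx\le\int_\Omega g^2\,dx .
\end{equation}

\begin{proposition}\label{comp}
Let $\kappa\ge0$ and $q^2\ge4\lambda+\kappa$. Let $u\in W^{2,p}(\Omega)$, $p>N$, be positive on $\overline\Omega$ with $\partial_\eta u+qu=0$ on $\partial\Omega$. Suppose that $\sigma=-\Delta u$ satisfies $-\kappa u\le\sigma\le\lambda u$. Let $v$ solve
\[
-\Delta v=\hat\sigma\ \text{ in }D_R,\qquad \partial_\eta v+qv=0\ \text{ on }\partial D_R .
\]
Then $u^*\le v$ on $[0,R]$. If $\Omega$ is not a ball, then $u^*(R)<v(R)$.
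\end{proposition}

\begin{proof}
Put
\[
P(r)=|\partial D_r|,\qquad F(r)=\int_{D_r}\hat\sigma\,dx,\qquad G(r)=\frac1{qP(R)}+\int_r^R\frac{ds}{P(s)},\qquad b=qPG.
\]
Here $G$ is the Robin Green function of $D_R$ with pole at the center. We have
\begin{equation}\label{vb}
v'=-\frac FP,\qquad v(R)=F(R)G(R),\qquad b'=\frac{N-1}r\,b-q,\qquad b(R)=1 .
\end{equation}
Also put
\[
E(t)=\mathcal H^{N-1}(\partial\Omega\cap\{u>t\}),\qquad e(t)=q\int_{\partial\Omega}(u-t)_+\,ds=q\int_t^\infty E,\qquad X(r)=F(r)-e(u^*(r)).
\]
We will prove that
\[
\Phi(r):=v(r)-e(u^*(r))G(r)-u^*(r)\ge0 .
\]
Since $\partial_\eta u<0$, the maximum of $u$ is not attained on $\partial\Omega$. So $e(u^*(r))=0$ for small $r$, and $\Phi$ is continuous on $[0,R]$. As $F(R)=q\int_{\partial\Omega}u\,ds$, the isoperimetric inequality gives
\begin{equation}\label{end}
\Phi(R)=\Big(\frac{|\partial\Omega|}{P(R)}-1\Big)\min u\ge0,
\end{equation}
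with strict inequality unless $\Omega$ is a ball. This proves the last assertion.

\smallskip
\noindent{\bf Step 1: Level sets.} We have $\sigma=0$ a.e.\ on each level set of $u$. Hence $F(r)=\int_{\{u>t\}}\sigma\,dx$ for $t=u^*(r)$. Test the equation with $\min\{(u-t)_+/\varepsilon,1\}$ and let $\varepsilon\to0$. This gives $X\ge0$ on $[0,R]$.

Define $r(t)$ by $|D_{r(t)}|=|\{u>t\}|$, so that $u^*(r(t))=t$. Let $I(t)=-\frac d{dt}\int_{\{u>t\}}|\nabla u|^2dx$, and let $\Pi(t)$ be the perimeter of $\{u>t\}$ relative to $\Omega$. For a.e.\ $t\in(\min u,\max u)$, with $X$ and $P$ evaluated at $r(t)$,
\begin{equation}\label{level}
X=I+qtE,\qquad 0<\Pi^2\le IP\,|r'(t)|,\qquad \Pi+E\ge P .
\end{equation}
The first relation comes from the same test function. The second follows from the coarea formula and the Cauchy--Schwarz inequality, and the third is the isoperimetric inequality. These are the usual level set relations \cite{Tal,ANT}. The splitting of the boundary flux into $e+qtE$ also appears, for eigenfunctions, in \cite{PPW}.

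\smallskip
\noindent{\bf Step 2: Monotonicity of $\Phi$.} Let
\[
\Xi=qu^*-(2-b)\frac XP .
\]
This function is continuous on $[0,R]$, with $\Xi(0)=q\max u>0$. We claim that $\Phi(r_0)\ge\Phi(r_1)$ whenever $\Xi\ge0$ on $[r_0,r_1]$. Let $t_i=u^*(r_i)$. By the product rule for continuous functions of bounded variation,
\begin{align*}
\Phi(r_0)-\Phi(r_1)&=\int_{r_0}^{r_1}\frac XP\,dr+\int_{t_1}^{t_0}\big(qE(t)G(r(t))-1\big)\,dt\\
&\ge\int_{t_1}^{t_0}\Big(\frac XP|r'(t)|+\frac{bE}P-1\Big)dt .
\end{align*}
The inequality holds because $X\ge0$ and $r(t)$ is monotone. By \eqref{level},
\[
\frac XP|r'(t)|\ge\frac{X\Pi^2}{IP^2}\ge\frac{2\Pi}P-\frac IX\ge1-\frac{2E}P+\frac{qtE}X .
\]
So the last integrand is at least $E\,\Xi/X\ge0$, which proves the claim.

\smallskip
\noindent{\bf Step 3: Exclusion of a negative minimum.} Suppose that $\min\Phi=-d<0$, and let $r_0$ be the largest minimum point. By \eqref{end}, $r_0<R$. By Step 2, we get a contradiction once we show that $\Xi(r_0)>0$. We may assume $r_0>0$. Put $e_0=e(u^*(r_0))$ and $m=q-\kappa/(2q)$.

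\emph{Case 1: $(N-1)/r_0>m$.} The function $w=v+d$ satisfies $w\ge u^*>0$, so $-\Delta w\le\lambda w$. Hence $\xi=-w'/w=F/(Pw)\ge0$ satisfies $\xi(0)=0$ and
\[
\xi'\le\xi^2-\frac{N-1}{r_0}\,\xi+\lambda\quad\text{a.e.\ in }(0,r_0).
\]
At $\xi=q/2$ the right side is less than $(4\lambda+\kappa-q^2)/4\le0$. Therefore $\xi(r_0)<q/2$. If $b(r_0)\ge2$, then $\Xi(r_0)\ge qu^*(r_0)>0$. Otherwise we use $u^*=w-e_0G$ and $F=e_0+X$ at $r_0$ to get
\[
\Xi(r_0)=qw-\frac{be_0+(2-b)X}P\ge qw-\frac{2F}P>0 .
\]

\emph{Case 2: $(N-1)/r_0\le m$.} On $[r_0,R]$, \eqref{vb} gives $b'\le q(b-1)$ and $b(R)=1$. Thus $b\ge1$ there. Let $z=v+d-e_0G$. Since $\Phi\ge-d$ and $e\circ u^*$ is nondecreasing, we have $z\ge u^*>0$ on $[r_0,R]$, with equality at $r_0$. Consequently
\begin{equation}\label{zeq}
\Delta z\le\kappa z\ \text{ in }(r_0,R),\qquad z'(r_0)=-\frac{X(r_0)}{P(r_0)},\qquad z'(R)+qz(R)=qd>0 .
\end{equation}
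Assume that $\Xi(r_0)\le0$. Then $z'(r_0)<0$, and the functions $a=-qz/z'$ and $S=a+b$ satisfy $S(r_0)\le2$. As long as $z'<0$, we have $0<a\le S-1$, and \eqref{zeq} gives $a'\le-q+ma+\kappa a^2/q$. Therefore
\[
S'\le mS-2q+\frac\kappa q(S-1)^2=\Big(m+\frac\kappa qS\Big)(S-2).
\]
By Gronwall's inequality $S\le2$. Hence $a\le1$, that is, $z'\le-qz$. So $z'$ cannot reach zero, and $z'+qz\le0$ on all of $[r_0,R]$. This contradicts \eqref{zeq}. Thus $\Xi(r_0)>0$ in both cases.
\end{proof}

\section{Optimality of the ball}\label{s3}
\noindent We use the method of sub- and supersolutions in the following form \cite{Am}. Between a bounded subsolution and a larger bounded supersolution there is a maximal solution, and it dominates every subsolution in that order interval. Solutions belong to $W^{2,p}$ for all $p<\infty$.

Nonnegative solutions of \eqref{main} are at most $K$, and all constants $\ge K$ are supersolutions. So $u_h$ exists and dominates every bounded nonnegative subsolution. By the strong maximum principle and Hopf's lemma, either $u_h\equiv0$ or $u_h>0$ on $\overline\Omega$. The same conclusions hold for the Robin problem $-\Delta u=\lambda\bar f(u)$, where large multiples of the Robin torsion function are supersolutions. Note that $\bar f$ is nondecreasing and $0\le\bar f(s)\le s$.

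The supremum $V(\Omega)\ge0$ is attained, by the argument used in \cite{MAS}. Along a subsequence of a maximizing sequence, $h_n\rightharpoonup h$ in $L^2(\Omega)$ and $u_{h_n}$ converges uniformly to a solution $u\le u_h$ of \eqref{main}. The cost is weakly lower semicontinuous, so $J_\Omega(h)\ge\lim J_\Omega(h_n)$.

\begin{remark}\label{remM}{\rm
If $c=0$, then $\bar f(s)/s$ is strictly decreasing, and the problem defining $W$ has at most one positive solution. So (M) is equivalent to $u_0\le K/2$ in $D_R$. In general $W\le KW^0$, where $W^0$ corresponds to $c=0$ and $K=1$. By compactness, $W^0\to0$ uniformly as $\lambda\downarrow\lambda_1(D_R)$. Hence (M) holds for all $\lambda\le\bar\lambda$, for some $\bar\lambda>\lambda_1(D_R)$. If $c\le1$ and $K\ge6$, then $f'\ge0$ on $[0,K/4]$, and $\bar\lambda$ can be chosen independent of $c$ and $K$.}
\end{remark}

\noindent{\bf Proof of Theorem \ref{T1}:}
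We may assume $V(\Omega)>0$. Let $h$ be optimal in $\Omega$ and let $u=u_h$. Then $h\not\equiv0$ and $u>0$ on $\overline\Omega$.

We first bound $u$. Let $\bar u\ge u$ be the maximal solution of the Robin problem $-\Delta\bar u=\lambda\bar f(\bar u)$ in $\Omega$. Proposition \ref{comp} with $\kappa=0$ gives $\bar u^*\le\bar v$, where $\bar v$ satisfies the Robin condition and
\[
-\Delta\bar v=\lambda\bar f(\bar u^*)\le\lambda\bar f(\bar v)\quad\text{in }D_R.
\]
Thus $\bar v\le W$, and so $u\le\max W$.

By (M) we now have $0\le f(u)\le u$, and hence $-\lambda Hu\le-\Delta u\le\lambda u$. In view of \eqref{cond}, Proposition \ref{comp} applies to $u$ with $\kappa=\lambda H$. It gives $u^*\le v$, where $-\Delta v=\lambda[f(u^*)-\hat hu^*]$. Define the radial control
\[
\tilde h=\hat h\,u^*/v,\qquad 0\le\tilde h\le\hat h\le H .
\]
Then $-\Delta v\le\lambda[\bar f(v)-\tilde hv]$. It follows that $v\le W$, so $\bar f(v)=f(v)$. Thus $v$ is a subsolution of \eqref{main} in $D_R$ for the control $\tilde h$, and $u_{\tilde h}\ge v$. By \eqref{hat},
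\begin{equation}\label{gain}
J_{D_R}(\tilde h)\ge\int_{D_R}\big(\tilde hv-B_1\tilde h-B_2\tilde h^2\big)dx\ge\int_{D_R}\big(\hat hu^*-B_1\hat h-B_2\hat h^2\big)dx\ge J_\Omega(h).
\end{equation}
This proves the inequality. Taking $\Omega=D_R$ gives a radial optimal control; if $V(D_R)=0$, then $h=0$ is one.

Finally, suppose that $\Omega$ is not a ball, so that $u^*<v$ near $\partial D_R$. Being analytic and nonconstant, $f$ is strictly increasing on $[0,\max W]$. Hence the subsolution $v$ is not a solution, and $u_{\tilde h}>v$ in $D_R$ by the strong maximum principle. Since $\tilde h\not\equiv0$, the first inequality in \eqref{gain} is strict.\qed

\section{Symmetry breaking for large effort}\label{s4}
\noindent Let $\phi=\beta\zeta_0$ be the positive principal eigenfunction of $D$ with $\int_D\phi^2dx=1$, so that $\beta=\phi(1)$. Let $j_{\nu,n}$ be the positive zeros of $\mathsf J_\nu$. They increase with $\nu\ge0$, and
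\[
\frac{r\zeta_k'(r)}{\zeta_k(r)}=k-\sum_{n\ge1}\frac{2\lambda_1r^2}{j_{k+N/2-1,n}^2-\lambda_1r^2}
\]
(see \cite[Ch.~15]{Wat}). Since $\lambda_1<j_{N/2-1,1}^2$, the sequence $\Lambda_k-k$ is negative and increasing. We have $\Lambda_0=-q$. Also $\zeta_1=\phi'/\phi'(1)$, so $\Lambda_1=\lambda_1/q-N+1$. Therefore, for $k\ge2$,
\begin{equation}\label{Lam}
k-\min\{q,N\}\le\Lambda_k\le k,\qquad A=q(\Lambda_1+q)>0,\qquad \theta_k=1-\frac A{q(\Lambda_k+q)}\in(0,1).
\end{equation}
The series also shows that $g=-\phi'/\phi$ is positive and convex on $(0,1]$. From $g'=\lambda_1+g^2-(N-1)g/r$ we get
\begin{equation}\label{ric}
g(1)=q,\qquad g'(1)=A,\qquad g''(1)=(2q-N+1)A+(N-1)q\ge0 .
\end{equation}

Fix $k\ge2$ with $H>H_k$, and write $\theta=\theta_k$, $\mu=k(k+N-2)$ and $\mathbb S=\partial D$. Let $Y$ be a real spherical harmonic of degree $k$ with $\int_{\mathbb S}Y^2=1$. Set
\[
\Omega_\epsilon=\{r\omega:\ \omega\in\mathbb S,\ 0\le r<\varrho(\omega)\},\qquad \varrho=n_\epsilon(1+\epsilon Y),
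\]
where the constant $n_\epsilon=1+O(\epsilon^2)$ is chosen so that $|\Omega_\epsilon|=|D|$. For small $\epsilon$ this set is smooth and convex, and
\begin{equation}\label{vol}
\int_{\mathbb S}(\varrho-1)=-\tfrac12(N-1)\epsilon^2+O(\epsilon^3).
\end{equation}
Let $(\lambda^\epsilon,\phi_\epsilon)$ be its principal Robin eigenpair, with $\phi_\epsilon>0$ and $\int\phi_\epsilon^2=1$. In this section, integrals with no domain shown are over $\Omega_\epsilon$. The second variation of the eigenvalue is known \cite{BW}. We derive it in the form that we need.

\begin{lemma}\label{eig}
As $\epsilon\to0$ and $d\downarrow0$, uniformly in $\omega\in\mathbb S$,
\begin{gather*}
\lambda^\epsilon=\lambda_1\big(1+\tfrac12q\beta^2\theta^2H_k\,\epsilon^2\big)+O(\epsilon^3),\qquad \int\phi_\epsilon^3=\int_D\phi^3+O(\epsilon^2),\\
\phi_\epsilon\big((\varrho(\omega)-d)\omega\big)=\beta+q\beta\big(d-\theta\epsilon Y(\omega)\big)+O(\epsilon^2+d^2).
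\end{gather*}
\end{lemma}
\begin{proof}
Let $a=A\beta/(\Lambda_k+q)=q\beta(1-\theta)$ and $\psi=\phi+\epsilon a\zeta_kY$. Then $-\Delta\psi=\lambda_1\psi$ in $\mathbb R^N$. Since $Y$ has mean zero, $\int\psi^j=\int_D\phi^j+O(\epsilon^2)$ for $j=2,3$. On $\partial\Omega_\epsilon$,
\begin{equation}\label{defect}
\partial_\eta\psi+q\psi=(\phi'+q\phi)(\varrho)+\epsilon aY(\zeta_k'+q\zeta_k)(\varrho)+\epsilon^2\big(\tfrac12q\beta-a\big)|\nabla_{\mathbb S}Y|^2+O(\epsilon^3).
\end{equation}
The function $\phi'+q\phi=\phi(q-g)$ vanishes at $1$. By \eqref{ric}, its first two derivatives there are $-\beta A$ and $\beta(N-1)(A-q)$. So the choice of $a$ makes \eqref{defect} of order $\epsilon^2$.

After a smooth pull-back to $D$, the pair $(\lambda_1,\psi)$ therefore solves the normalized eigenvalue problem up to $O(\epsilon^2)$ in H\"older norms. As $\lambda_1$ is simple, the implicit function theorem gives $\phi_\epsilon=\psi+O(\epsilon^2)$ uniformly. This proves the two statements on $\phi_\epsilon$.

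By Green's formula, $(\lambda^\epsilon-\lambda_1)\int\phi_\epsilon\psi=\int_{\partial\Omega_\epsilon}\phi_\epsilon(\partial_\eta\psi+q\psi)\,ds$. Hence $\lambda^\epsilon-\lambda_1$ is $\beta$ times the integral of \eqref{defect} over $\mathbb S$, up to $O(\epsilon^3)$. The equation for $\zeta_k$ gives $(\zeta_k''+q\zeta_k')(1)=\mu-A+(q-N+1)(\Lambda_k+q)$. By \eqref{vol}, the three terms of \eqref{defect} integrate to $\epsilon^2$ times
\[
\beta(N-1)\big(A-\tfrac12q\big),\qquad a(\mu-A)+(q-N+1)A\beta,\qquad \big(\tfrac12q\beta-a\big)\mu,
\]
up to $O(\epsilon^3)$. The sum of these numbers is $\frac12q\beta(\mu-N+1+2A\theta)=\frac12q\beta\lambda_1\theta^2H_k$.
\end{proof}

Now fix $\alpha\in\mathbb R$, and let
\[
\lambda=\frac{\lambda_1}{1-\delta},\qquad \epsilon=\alpha\delta,\qquad \delta\downarrow0 .
\]
Put $\gamma=c+1/K$, $M=\gamma\int_D\phi^3$ and $t_0=1/(2M)$. Consider a family, indexed by $\delta$, of controls $h\in U(\Omega_\epsilon)$ and positive solutions $u$ of \eqref{main}. Write $t=\int u\phi_\epsilon$, and let $y=\int hu$ be the yield. We call the family \emph{coastal} if
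\[
t=t_0\delta+o(\delta)\qquad\text{and}\qquad\int hu\,\operatorname{dist}(x,\partial\Omega_\epsilon)=o(\delta^2).
\]

\begin{lemma}\label{red}
Uniformly over all such families, $t=O(\delta)$, $\|u-t\phi_\epsilon\|_\infty=o(t)$, and
\begin{equation}\label{yield}
\beta y=\tfrac12t_0\delta^2-M(t-t_0\delta)^2-\int hu(\phi_\epsilon-\beta)+\mathcal R,\qquad \mathcal R=O(\delta^3).
\end{equation}
There is a constant $\Gamma$, independent of $\alpha$, such that every coastal family satisfies
\[
\mathcal R=\big(\Gamma-\tfrac12t_0q\beta^2\theta^2\alpha^2H_k\big)\delta^3+o(\delta^3).
\]
\end{lemma}
\begin{proof}
Testing \eqref{main} with $\phi_\epsilon$ and using Lemma \ref{eig}, we get
\begin{equation}\label{test}
\int hu\phi_\epsilon+\int(u-f(u))\phi_\epsilon=\delta't,\qquad \delta':=1-\frac{\lambda^\epsilon}\lambda=\delta-\tfrac12q\beta^2\theta^2\alpha^2H_k\delta^2+O(\delta^3).
\end{equation}
As $u-f(u)\ge u^2/K$, the Cauchy--Schwarz inequality gives $t=O(\delta)$. Since $\phi_\epsilon$ is bounded below, we also get $y=O(\delta t)$. From $|\Delta u|\le Cu$ and the $L^p$ estimates, which are uniform for small $\epsilon$, we have $\|u\|_\infty\le C\|u\|_1=O(t)$.

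The function $z=u-t\phi_\epsilon$ is orthogonal to $\phi_\epsilon$, satisfies the Robin condition, and solves
\begin{equation}\label{z}
(-\Delta-\lambda^\epsilon)z=\lambda\big[\delta'u-(u-f(u))-hu\big].
\end{equation}
The right side is $O(t)$ in $L^\infty$ and $O(\delta t)$ in $L^1$. The inverse of $-\Delta-\lambda^\epsilon$ on $\phi_\epsilon^\perp$ is uniformly bounded from $L^N$ to $L^\infty$. By duality it is uniformly bounded on $L^1$. Hence $\|z\|_\infty=O(\delta^{1/N}t)$ and $\|z\|_1=O(\delta t)$. Since $u-f(u)=\gamma u^2+O(u^4)$,
\[
\int(u-f(u))\phi_\epsilon=Mt^2+2\gamma t\int\phi_\epsilon^2z+o(\delta^3).
\]
Inserting this in \eqref{test} gives \eqref{yield}, with
\[
\mathcal R=(\delta'-\delta)t-2\gamma t\int\phi_\epsilon^2z+o(\delta^3).
\]

Let $\chi_\epsilon\perp\phi_\epsilon$ solve the Robin problem $(-\Delta-\lambda^\epsilon)\chi_\epsilon=\phi_\epsilon^2-\phi_\epsilon\int\phi_\epsilon^3$. After pull-back, $\chi_\epsilon$ converges uniformly to the radial function $\chi_0$. For a coastal family, \eqref{yield} gives $\beta y=\frac12t_0\delta^2+o(\delta^2)$. Testing \eqref{z} with $\chi_\epsilon$ then shows that
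\[
\delta^{-2}\int\phi_\epsilon^2z\longrightarrow-\lambda_1\Big(\gamma t_0^2\int_D\chi_0\phi^2+\frac{t_0\chi_0(1)}{2\beta}\Big).
\]
This limit depends neither on $\alpha$ nor on the family, and the lemma follows.
\end{proof}

\noindent{\bf Proof of Theorem \ref{T2}:}
Hypothesis (M) holds for small $\delta$ by Remark \ref{remM}. The costs change $V$ by at most $(B_1H+B_2H^2)|D|$, so we may take $B_1=B_2=0$. Set
\[
w_0=\frac1{2H\beta^2|\mathbb S|},\qquad \Gamma_0=\tfrac12Ht_0q\beta^2w_0^2|\mathbb S| .
\]

\noindent{\bf Lower bound in $\Omega_\epsilon$:} Let $|\alpha|$ be so small that $w=w_0+\alpha\theta Y>0$ on $\mathbb S$. For $s\in[\frac12,\frac32]$, let $h=H$ in the layer $\{r\omega:0<\varrho(\omega)-r<s\delta w(\omega)\}$ and $h=0$ elsewhere. Then
\[
\int h\phi_\epsilon^2=\tfrac12s\delta+O(\delta^2)<\delta' .
\]
So the principal eigenvalue of $-\Delta+\lambda(h-1)$ is negative, and \eqref{main} has a positive solution. It is unique, because all positive solutions are $O(\delta)$ and $f(u)/u$ is strictly decreasing near $0$.

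Dividing \eqref{test} by $t$, we find $t=(2-s)t_0\delta+o(\delta)$ uniformly in $s$. By compactness and uniqueness, $t$ is continuous in $s$. We can therefore choose $s=1+o(1)$ with $t=t_0\delta$. This family is coastal, and Lemma \ref{eig} gives
\begin{align*}
\int hu(\phi_\epsilon-\beta)&=Ht_0q\beta^2\delta^3\int_{\mathbb S}\big(\tfrac12w^2-\alpha\theta Yw\big)+o(\delta^3)\\
&=\big(\Gamma_0-\tfrac12t_0q\beta^2\theta^2\alpha^2H\big)\delta^3+o(\delta^3).
\end{align*}
By Lemma \ref{red},
\begin{equation}\label{lower}
\beta V(\Omega_{\alpha\delta})\ge\tfrac12t_0\delta^2+\Big(\Gamma-\Gamma_0+\tfrac12t_0q\beta^2\theta^2\alpha^2(H-H_k)\Big)\delta^3+o(\delta^3).
\end{equation}

\noindent{\bf Upper bound in $D$:} Let $h$ be optimal in $D$ and let $u=u_h$. By \eqref{lower} with $\alpha=0$ we have $u>0$, and comparison with \eqref{yield} gives
\[
M(t-t_0\delta)^2+\int_Dhu(\phi-\beta)=O(\delta^3).
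\]
Since $\phi-\beta$ is at least a positive multiple of $1-r$, this family is coastal, and $\beta y=\frac12t_0\delta^2+O(\delta^3)$. Let $\ell=q\beta w_0\delta$. From $0\le h\le H$ we get
\[
\int_Dhu(\phi-\beta)\ge\ell y-H\int_Du\,(\ell+\beta-\phi)_+=2\Gamma_0\delta^3-\Gamma_0\delta^3+o(\delta^3).
\]
Lemma \ref{red} now gives $\beta V(D)\le\frac12t_0\delta^2+(\Gamma-\Gamma_0)\delta^3+o(\delta^3)$. Fix a small $\alpha\neq0$. As $H>H_k$, \eqref{lower} shows that $V(\Omega_{\alpha\delta})>V(D)$ for all small $\delta$.

\smallskip
\noindent{\bf Size of the threshold:} For (i), note that $\lambda_1$ stays bounded as $q\to\infty$, so $A/q^2\to1$. Take $k=\lfloor3q/4\rfloor$. By \eqref{Lam}, $\theta_k\to3/7$. Therefore
\[
\frac{\lambda_1H_k}{q^2}\to\Big(\frac9{16}+\frac67\Big)\frac{49}9=\frac{371}{48}.
\]
For (ii), \eqref{ric} gives $0<A\le q/(1-2\tau)$. Hence $\lambda_1=A+q(N-1-q)=\tau(1-\tau)N^2+O(N)$. Fix $k\ge2/(1-2\tau)$. Since $\Lambda_k+q\ge k$, \eqref{Lam} gives $\theta_k\ge1/2$. Thus $H_k=O(1/N)$.\qed

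\section{Shells under strong grazing}\label{s5}
\noindent Let $K>3\sqrt3$. We write
\[
f(s)=\frac{s^2}{1+s^2}\big(\mathcal G(s)-c\big),\qquad \mathcal G(s)=\Big(1-\frac sK\Big)\Big(s+\frac1s\Big).
\]
The derivative $\mathcal G'(s)=1-2s/K-s^{-2}$ is strictly concave and is positive at $\sqrt3$. So it has exactly two positive zeros, and they satisfy $1<s_-<\sqrt3<s_+<K/2$. For $\mathcal G(s_-)<c<\mathcal G(s_+)$, the function $f$ has three positive zeros $s_1,s_2,s_3$. They are simple, and $s_1<s_-<s_2<s_+<s_3<K$. Moreover $c<2s_+(1-s_+/K)\le K/2$, so
\begin{equation}\label{flow}
f(s)\ge-Ks/4\quad\text{on }[0,K].
\end{equation}

Put $\mathcal F(s)=\int_{s_1}^sf$ and $\nu=\mathcal F(s_3)$. As $c$ runs through the above interval, $\nu$ decreases strictly from a positive to a negative value. Let $c_*$ be its zero, and let $s_i^*$ be the zeros of $f$ for $c=c_*$. For $c<c_*$ we have $\nu>0$, $\mathcal F\le0$ on $[0,s_2]$, and $\mathcal F\le\nu$ on $[0,\infty)$.

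\medskip
\noindent{\bf Proof of Theorem \ref{T3}:}
We let $c\uparrow c_*$, so that $\nu\downarrow0$. All constants below are positive and independent of $c$.

\smallskip
\noindent{\bf The ball:} The unharvested state $u=u_0$ in $D_R$ is radial, since it is maximal. The energy $\mathcal E=\frac12u'^2+\lambda\mathcal F(u)$ satisfies
\begin{equation}\label{energy}
\mathcal E'=-\frac{N-1}r\,u'^2 .
\end{equation}
Suppose that $\max u=u(r_0)>s_1$. Then $r_0<R$ and $f(u(r_0))\ge0$. Hence $u(r_0)\ge s_2$ and $\mathcal E(r_0)\le\lambda\nu$.

By \eqref{flow} and $q^2\ge\lambda K/4$, the function $\frac12q^2s^2+\lambda\mathcal F(s)$ is nondecreasing on $[0,K]$. If $u(R)\ge s_1$, we would get $\mathcal E(R)\ge\frac12q^2s_1^2>\lambda\nu$ for small $\nu$, contrary to \eqref{energy}. So $u(r_1)=s_1$ for some $r_1\in(r_0,R)$, and $\mathcal E\ge0$ on $[r_0,r_1]$. It follows that
\[
\lambda\nu\ge\frac{N-1}R\int_{r_0}^{r_1}u'^2\,dr\ge\frac{N-1}R\int_{s_1}^{s_2}\sqrt{-2\lambda\mathcal F(s)}\,ds .
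\]
The last integral has a positive limit as $c\uparrow c_*$. Thus we reach a contradiction if $R=C_0/\nu$ with $C_0$ small. For this radius, $u_h\le u_0\le s_1<B_1$ for every control $h$. Therefore $V(D_R)=0$.

\smallskip
\noindent{\bf The shell:} Choose $s_0\in(s_2,s_3)$ with $\mathcal F(s_0)=\nu/2$. Then $s_0\to s_3^*$, so $s_0>B_1$ for small $\nu$. Fix $\bar s\in(s_2^*,s_3^*)$. For small $\nu$ we have $\mathcal F\le0$ on $[0,\bar s]$. Since $s_3^*$ is a simple zero, we also have $f\ge\sqrt\nu/C$ on $[\bar s,s_0]$. Together these give
\begin{equation}\label{gap}
\mathcal F(s_0)-\mathcal F(s)\ge\nu(s_0-s)/C\qquad\text{for }0\le s\le s_0 .
\end{equation}

For $\bar r\ge C_1/\nu$, with $C_1$ to be chosen large, let $\psi$ solve
\[
\psi''+\frac{N-1}r\psi'+\lambda f(\psi)=0,\qquad \psi(\bar r)=s_0,\qquad\psi'(\bar r)=0 .
\]
Note that $\psi''(\bar r)<0$. On either side of $\bar r$, take the maximal open interval adjacent to $\bar r$ on which $\psi>0$, $\psi'\ne0$ and $|r-\bar r|<\bar r/2$. On this interval, \eqref{energy} gives
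\[
\Big|\tfrac12\psi'^2-\lambda\big(\mathcal F(s_0)-\mathcal F(\psi)\big)\Big|\le\frac{2(N-1)}{\bar r}\,(s_0-\psi)\sup|\psi'| .
\]
This shows first that $\sup|\psi'|\le C$. Then, by \eqref{gap}, it shows that $\psi'^2\ge\nu(s_0-\psi)/C$ if $C_1$ is large. Integrating, we see that the interval has length at most $C/\sqrt\nu$, which is less than $\bar r/2$ for small $\nu$. Also $\psi'\neq0$ at its far end. So $\psi$ decreases to a simple zero on each side of $\bar r$, within distance $C/\sqrt\nu$.

Now let $r_-=C_1/\nu$ and $r_+>r_-$. Define $\Psi=s_0$ for $r_-\le|x|\le r_+$. Continue $\Psi$ inward by the solution with $\bar r=r_-$ and outward by the solution with $\bar r=r_+$, in each case up to the first zero. This defines a shell $\Omega$ and a function $\Psi\in W^{2,\infty}(\Omega)$ with $\partial_\eta\Psi+q\Psi<0$ on $\partial\Omega$. Let $h=h_0$ on $\{r_-<|x|<r_+\}$ and $h=0$ elsewhere, where
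\[
0<h_0\le\min\{H,f(s_0)/s_0\},\qquad B_1+B_2h_0<s_0 .
\]
Then $\Psi$ is a subsolution of \eqref{main}. Hence $u_h\ge s_0$ wherever $h>0$, and $V(\Omega)\ge J_\Omega(h)>0$.

The volume of $\Omega$ is continuous in $r_+$ and tends to infinity with $r_+$. As $r_+\downarrow r_-$, its limit is at most $Cr_-^{N-1}\nu^{-1/2}=O(\nu^{-N+1/2})$. Since $|D_R|$ is a constant multiple of $\nu^{-N}$, this limit is less than $\vartheta|D_R|$ for small $\nu$. So every volume in $[\vartheta|D_R|,\infty)$ is attained.\qed

\end{document}
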